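# Covering AGM Belief Base Revision by Total Preorders: Tight Bounds for Monotonic Logics with Finitely Many Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Falakh, Rudolph, and Sauerwald showed that AGM base revision in any monotonic logic minimizes a total, but possibly non-transitive, preference relation. We determine how many total preorders it takes to replace this relation, when a different preorder may be chosen for each input. Over all logics with at most $n$ worlds, the worst case is $\Theta(3^{n/3})$ if each preorder must itself define a revision operator, and $(1-o(1))n$ otherwise. For Horn logic relative to a Horn background theory with at most $n$ models, both worst cases are $n^{1-o(1)}$.

## 1 Introduction

An agent who receives information contradicting her beliefs has to decide which possibilities are now the most plausible. The postulates of Alchourrón, Gärdenfors, and Makinson [1] (AGM) say when such decisions are coherent. For propositional logic over a finite signature, Katsuno and Mendelzon [11] (KM) proved that coherence amounts to consulting one total preorder on the worlds for each belief base.

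In other logics, one preorder may not be enough. Delgrande and Peppas [4] observed this for Horn logic. Falakh, Rudolph, and Sauerwald [7, 8] recovered a representation theorem for all monotonic logics by giving up transitivity. They also characterized, through *critical loops*, the logics in which transitivity can always be kept.

These results say when KM's semantics fails, but not by how much. The standard counterexample has a single preference cycle through three worlds, and two preorders together account for all its revisions. One might therefore hope for a stronger representation theorem, under which every AGM operator is pieced together from a few operators of KM's kind.

We show that no such strengthening exists, even if the piece responsible for a revision may depend arbitrarily on the input. Our contributions are as follows.

- In a logic with $n$ worlds, every AGM operator is covered by at most $5\cdot 3^{n/3}$ preorder-representable AGM operators. This is optimal up to a constant factor.
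- If the preorders need not define operators themselves, $n$ of them suffice. This is optimal up to a factor $1-o(1)$.
- In Horn logic relative to a Horn background theory with $n$ models, $n$ preorder-representable operators suffice. For suitable theories and operators, there are $n^{1-o(1)}$ revisions of which no total preorder gets more than $n^{o(1)}$ right. In plain Horn logic over $m$ atoms, the worst case is $2^{\Theta(m)}$.

## 2 Preliminaries

A *logic* is a triple $(\mathcal L,\Omega,\models)$ of sentences, worlds, and a satisfaction relation. Unless stated otherwise, $\Omega$ is finite and nonempty. A *base* is a finite set $\Gamma$ of sentences, and $[\![\Gamma]\!]$ is its set of models. Sets of this form are *expressible*. The expressible sets include $\Omega$ and are closed under intersection. Every family with these two properties arises from a logic, namely the one that uses the members of the family as sentences.

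Let $\preceq$ be a total, and hence reflexive, relation. We write $x\prec y$ if $y\not\preceq x$. We write $x\sim y$, and call $x$ and $y$ *tied*, if $x\preceq y$ and $y\preceq x$. We let
$$\min(E,\preceq)=\{x\in E\mid x\preceq y\text{ for all }y\in E\}.$$
The relation is *min-expressible* if $\min(E,\preceq)$ is expressible whenever $E$ is. We reserve the symbol $\le$ for total preorders. We often specify one by listing its *levels*, the classes of tied worlds, from lowest to highest, ignoring empty entries.

Logarithms are binary. We use two standard facts.

- A graph with $v$ vertices has at most $3^{v/3}$ maximal cliques (Moon and Moser [13]). For $v=0$, we count the empty clique.
- A sum of at most $M$ independent $\{0,1\}$-valued variables differs from its mean by at least $\delta$ with probability at most $2\exp(-2\delta^2/M)$ (Hoeffding [9]).

## 3 Base Revision in Arbitrary Logics

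An *AGM operator* is a binary operation $\circ$ on bases that satisfies the following postulates.

- (G1) $\mathcal K\circ\Gamma\models\Gamma$.
- (G2) If $\mathcal K\cup\Gamma$ is consistent, then $\mathcal K\circ\Gamma\equiv\mathcal K\cup\Gamma$.
- (G3) If $\Gamma$ is consistent, so is $\mathcal K\circ\Gamma$.
- (G4) Equivalent arguments give equivalent results.
- (G5) $(\mathcal K\circ\Gamma_1)\cup\Gamma_2\models\mathcal K\circ(\Gamma_1\cup\Gamma_2)$.
- (G6) The converse of (G5) holds if $(\mathcal K\circ\Gamma_1)\cup\Gamma_2$ is consistent.

A total preorder is *faithful* to $\mathcal K$ if the models of $\mathcal K$ are tied and lie strictly below all other worlds. A *faithful preorder assignment* gives each base $\mathcal K$ such a preorder $\le_{\mathcal K}$, the same one for equivalent bases. We call an AGM operator a *KM operator* if some such assignment satisfies $[\![\mathcal K\circ\Gamma]\!]=\min([\![\Gamma]\!],\le_{\mathcal K})$ for all $\mathcal K$ and $\Gamma$. These are the total-preorder-representable operators of [7, 8].

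The next two lemmas restate the parts of [7, 8] that we need. We include the short proofs.

**Definition 1 (selection).** A *selection* $c$ maps each nonempty expressible set $E$ to a nonempty expressible subset of $E$, such that for all expressible $F$,
$$c(E)\cap F\neq\emptyset\quad\text{implies}\quad c(E\cap F)=c(E)\cap F.\tag{S}$$

**Lemma 1 (operators and selections).**

(a) For an AGM operator $\circ$ and a base $\mathcal K$, the map $[\![\Gamma]\!]\mapsto[\![\mathcal K\circ\Gamma]\!]$ is a selection.

(b) Every selection $c$ induces an AGM operator with $[\![\mathcal K\circ\Gamma]\!]=c([\![\Gamma]\!])$ whenever $\Gamma$ is consistent and $\mathcal K\cup\Gamma$ is not.

(c) Let $\preceq$ be total. Suppose that for every nonempty expressible $E$, the set $\min(E,\preceq)$ is nonempty, expressible, and strictly below the rest of $E$. Then $E\mapsto\min(E,\preceq)$ is a selection.

*Proof.* (a) The map is well defined by (G4) and yields nonempty subsets by (G1) and (G3). Condition (S) restates (G5) and (G6).

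(b) In the remaining cases, let $\mathcal K\circ\Gamma=\mathcal K\cup\Gamma$. Then (G1)–(G4) are immediate. For (G5) and (G6), we may assume that $(\mathcal K\circ\Gamma_1)\cup\Gamma_2$ is consistent. If $\mathcal K\cup\Gamma_1$ is consistent, both sides are equivalent to $\mathcal K\cup\Gamma_1\cup\Gamma_2$. Otherwise (S) applies.

(c) The members of $\min(E,\preceq)\cap F$ are minimal in $E\cap F$, and all other members of $E\cap F$ lie strictly above them. ∎

By (c), every faithful assignment of min-expressible total preorders defines a KM operator.

The *canonical relation* of a selection $c$ is defined as in [7]: $x\preceq y$ holds unless some expressible $E$ has $y\in c(E)$ and $x\in E\setminus c(E)$.

**Lemma 2 (canonical relation).** The canonical relation is total. If $x\in c(E)$ and $y\in E$, then $x\preceq y$, and $y\preceq x$ holds exactly if $y\in c(E)$.

*Proof.* Suppose $x\in c(E)$, $y\in E$, and $F$ witnesses $x\not\preceq y$. By (S), $c(E\cap F)$ equals both $c(E)\cap F$, which contains $x$, and $c(F)\cap E$, which does not. Hence $x\preceq y$. If $y\in c(E)$, symmetry gives $y\preceq x$. Otherwise $E$ witnesses $y\not\preceq x$. Finally, a witness for $u\not\preceq v$ yields $v\preceq u$ by the first claim, which proves totality. ∎

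## 4 The Approach

We measure the distance from KM's semantics by the number of preorders needed to account for all revisions. This follows the idea of rationalization by multiple rationales, due to Kalai, Rubinstein, and Spiegler [10]. In a logic, the idea has two versions, because a preorder may select a set of worlds that no base describes.

**Definition 2 (covering numbers).** Let $\circ$ be an AGM operator.

- $\kappa(\circ)$ is the least number of KM operators $\circ_i$ such that for all $\mathcal K$ and $\Gamma$, some $i$ satisfies $\mathcal K\circ\Gamma\equiv\mathcal K\circ_i\Gamma$.
- $\pi(\circ)$ is the least number of faithful preorder assignments $\le^i$ such that for all $\mathcal K$ and $\Gamma$, some $i$ satisfies $[\![\mathcal K\circ\Gamma]\!]=\min([\![\Gamma]\!],\le^i_{\mathcal K})$.

We write $\kappa(n)$ and $\pi(n)$ for the maxima over all AGM operators in all logics with at most $n$ worlds.

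Nothing restricts how $i$ depends on $\mathcal K$ and $\Gamma$. Our lower bounds therefore apply to every rule for switching between preorders.

**Observation 1.** We have $\pi(\circ)\le\kappa(\circ)$, and each number equals $1$ exactly if $\circ$ is a KM operator.

Fix a base $\mathcal K$, with model set $K$ and selection $c$. Call a total preorder *correct on* $E$ if $\min(E,\le)=c(E)$. Every faithful preorder handles the inconsistent inputs and the inputs that meet $K$. The preorder with levels $K$ and $\Omega\setminus K$ is faithful and min-expressible. Moreover, the preorders for inequivalent bases can be chosen independently. This gives the following reduction.

**Observation 2.** To show $\pi(\circ)\le r$, where $r\geq1$, it suffices to find for each $\mathcal K$ at most $r$ faithful total preorders such that one of them is correct on any given nonempty expressible set disjoint from $K$. If these preorders are min-expressible, then $\kappa(\circ)\le r$.

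In all proofs of upper bounds, we accordingly fix $K$, $c$, and the canonical relation $\preceq$ of $c$.

## 5 The Covering Theorem

Our first result determines $\kappa(n)$ up to a constant factor.

**Theorem 3.** For all $n\ge1$, we have $3^{\lfloor n/3\rfloor-1}\le\kappa(n)\le5\cdot3^{n/3}$.

The proof has three steps. We first identify families of revisions that one KM operator can reproduce. We then count these families as maximal cliques. Finally, we construct a logic in which different cliques require different operators.

### 5.1 From Cliques to Operators

The difficulty is min-expressibility: a preorder designed for some inputs must return expressible results on all the others.

**Lemma 4 (extension).** Let $Q,D\subseteq\Omega\setminus K$. Suppose that the members of $Q$ are pairwise tied and that $q\prec d$ for all $q\in Q$ and $d\in D$. Then some faithful min-expressible total preorder is correct on every expressible subset of $Q\cup D$ that meets $Q$.

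*Proof.* Put $W=Q\cup D$. List the expressible sets disjoint from $W$ as $E_0=K,E_1,\dots,E_s$, and let $R$ be the complement of their union. Then $W\subseteq R$, and every nonempty expressible subset of $R$ meets $W$.

Call an expressible set *good* if it is contained in $R$ and meets $Q$. For good $E$, the set $c(E)$ meets $W$. By Lemma 2 it contains no member of $D$, since $E$ contains a member of $Q$. So it contains some member of $Q$, and therefore all of $E\cap Q$. Thus
$$c(E)\cap W=E\cap Q.\tag{1}$$

Let $L$ be the union of the sets $c(E)$ over all good $E$. We claim that every expressible $E\subseteq R$ meeting $L$ satisfies $E\cap L=c(E)$.

Take any $x\in E\cap L$, say $x\in c(F)$ with $F$ good. The set $E\cap c(F)$ is a nonempty expressible subset of $R$, so it contains some $q\in W$. By (1) for $F$, we have $q\in Q$. Hence $E$ is good, which gives $c(E)\subseteq L$ and, by (1), $q\in c(E)$. Lemma 2 applied to $F$ gives $x\preceq q$. Applied to $E$, it then gives $x\in c(E)$. This proves the claim.

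Consider the faithful preorder with levels
$$E_0,\quad E_1\setminus E_0,\quad\dots,\quad E_s\setminus\textstyle\bigcup_{i<s}E_i,\quad L,\quad R\setminus L.$$
If an expressible $E$ meets some $E_i$, its minimum is $E\cap E_i$ for the first such $i$. Otherwise $E\subseteq R$, and its minimum is $c(E)$ or $E$, according to whether it meets $L$. All these sets are expressible. The preorder is correct on all good sets, which include the sets in the statement. ∎

**Proposition 5.** Every AGM operator in a logic with $n$ worlds has $\kappa(\circ)\le5\cdot3^{n/3}$.

*Proof.* By totality and averaging, any set of $i\geq 1$ worlds contains a world $y$ such that $z\preceq y$ for at least $(i-1)/2$ of its other members $z$. Working backwards, we can thus enumerate $\Omega\setminus K$ as $y_1,y_2,\dots$ so that $y_j\preceq y_i$ for at least $(i-1)/2$ indices $j<i$. Put
$$Q_i=\{y_j\mid j>i,\ y_j\sim y_i\},\qquad D_i=\{z\notin K\mid y_i\prec z\}.$$
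Then $|Q_i\cup D_i|\le n-1-(i-1)/2$.

Define a graph $G_i$ on $Q_i\cup D_i$. Two members of $Q_i$ are adjacent if they are tied. Two members of $D_i$ are always adjacent. A world $q\in Q_i$ is adjacent to $d\in D_i$ if $q\prec d$. For each maximal clique $M$ of $G_i$, apply Lemma 4 with $Q=\{y_i\}\cup(M\cap Q_i)$ and $D=M\cap D_i$.

Let $E$ be nonempty, expressible, and disjoint from $K$, and let $y_i$ be the first member of $c(E)$. By Lemma 2, $E\setminus\{y_i\}$ is a clique of $G_i$. The preorder of any maximal clique containing it is correct on $E$. By the Moon–Moser bound, the number of preorders is at most
$$\sum_{i\ge1}3^{(n-1)/3-(i-1)/6}=\frac{3^{(n-1)/3}}{1-3^{-1/6}}<5\cdot3^{n/3}.\qquad∎$$

### 5.2 From Cliques to Counterexamples

For the lower bound, we turn the extremal graph of Moon and Moser into a logic.

**Proposition 6.** For every $h\ge1$, some logic with $3h+3$ worlds has an AGM operator with $\kappa(\circ)\ge3^h$.

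*Proof.* The worlds are $\omega_0$, $y$, $d$, and $z_{i,j}$ for $1\le i\le h$ and $1\le j\le3$. For $\alpha\in\{1,2,3\}^h$, let
$$B_\alpha=\{y,d\}\cup\{z_{i,\alpha_i}\mid1\le i\le h\}.$$
The expressible sets are $\Omega$, $\{\omega_0\}$, all subsets of the sets $B_\alpha$, and the triples $\{z_{i,j},z_{i,j'},d\}$ with $j\ne j'$. Two distinct such triples intersect in a subset of some $B_\alpha$, so the family is closed under intersection. No pair $\{z_{i,j},z_{i,j'}\}$ with $j\neq j'$ is expressible.

Let $\omega_0$ be strictly below all other worlds, and $d$ strictly above all others. Let $z_{i,j}\prec z_{i,j'}$ for $j<j'$, and tie all remaining pairs. On each expressible set other than $\Omega$, this relation is a total preorder with an expressible minimum. On $\Omega$, its minimum is $\{\omega_0\}$. Lemma 1(c) and (b) therefore give an AGM operator. Take $K=\{\omega_0\}$.

Suppose a total preorder is correct on both $B_\alpha$ and $B_\beta$, where $\alpha_i\ne\beta_i$. It ties $z_{i,\alpha_i}$ and $z_{i,\beta_i}$ with $y$, and places them strictly below $d$. Its minimum on $\{z_{i,\alpha_i},z_{i,\beta_i},d\}$ is then an inexpressible pair. So each KM operator is correct on at most one of the $3^h$ sets $B_\alpha$. ∎

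Propositions 5 and 6 prove Theorem 3, the lower bound being trivial for $n<6$.

## 6 Covering without Expressibility

Proposition 6 exploits the interplay of transitivity and expressibility. We now determine the cost of transitivity alone.

**Theorem 7.** We have $(1-o(1))n\le\pi(n)\le n$.

The upper bound uses one preorder per world, as in [10].

**Proposition 8.** Every AGM operator in a logic with $n$ worlds has $\pi(\circ)\le n$.

*Proof.* For $y\notin K$, take the preorder whose levels are $K$, then $\{x\notin K\mid x\preceq y\}$, then all remaining worlds. By Lemma 2, it is correct on every $E$ disjoint from $K$ with $y\in c(E)$. ∎

For the lower bound, we start from a random relation with ties. We show that a total preorder can do the work of essentially only one of the preorders just described. We then choose inputs that defeat every smaller family of preorders, and that overlap too little to violate the postulates.

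Fix $0<\varepsilon<1$. Let $X$ be a set of $N$ worlds, with $N$ sufficiently large in terms of $\varepsilon$. Put
$$r=\lceil(\log N)^{1/3}\rceil,\qquad\eta=4^{-r^2},\qquad s=N^{0.99},\qquad k=\lceil N^{0.02}\rceil.$$
Note that $r\to\infty$, while $2^{O(r^2)}=N^{o(1)}$.

### 6.1 From Random Relations to Tests

Given a total relation $\preceq$ on $X$, write ${\uparrow}x=\{u\mid x\prec u\}$ and ${\uparrow}C=\bigcap_{x\in C}{\uparrow}x$.

A *pattern* of length $j$ consists of $j$ distinct worlds, called its *support*, each labelled with one of $\prec$, $\sim$, $\succ$. A world $u$ outside the support *realizes* the pattern if each $x$ in the support stands to $u$ in the relation given by its label. The pattern is *regular for* $U\subseteq X$ if its number of realizations in $U$ lies between $0.99\cdot3^{-j}|U|$ and $1.01\cdot3^{-j}|U|$.

**Lemma 9 (regularity).** There are a total relation on $X$ and numbers $t=N^{o(1)}$ and $t_1=O(r^6)$ such that every $U\subseteq X$ with $|U|\ge\sqrt N$ has the following properties.

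(a) There is a set $H(U)$ of at most $t$ worlds such that every pattern of length at most $r$ with support disjoint from $H(U)$ is regular for $U$.

(b) At most $t_1$ worlds $x$ satisfy $|U\cap{\uparrow}x|<|U|/4$.

*Proof.* For each unordered pair of distinct worlds, choose one of the three possibilities uniformly and independently. Let $t_j=\lceil9^j\log^2N\rceil$. We show that, with probability tending to $1$, no $U$ with $|U|\ge\sqrt N$ has $t_j$ irregular patterns of length $j$ with pairwise disjoint supports, for any $1\le j\le r$.

Among $t_j$ such patterns, some $a=\lceil t_j/2\rceil$ deviate in the same direction. Fix $U$ and $a$ patterns of length $j$ with disjoint supports. The union $S$ of these supports has size $N^{o(1)}$. The events that $u\in U\setminus S$ realizes a given one of these patterns are mutually independent, and each has probability $3^{-j}$.

If all $a$ patterns deviate in the same direction, the number of these events that occur differs from its mean by at least
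$$a\,(0.01\cdot3^{-j}|U|-|S|)\ge0.005\cdot3^{-j}a|U|.$$
By Hoeffding's inequality, this has probability at most $2\exp(-\gamma|U|\log^2N)$, for an absolute constant $\gamma>0$. For a given size $u\ge\sqrt N$, there are at most $N^u(3N)^{ja}\le N^{2u}$ choices of $U$ and the patterns. Summing over $u$ and $j$ proves the assertion.

For (a), take for each $j$ a maximal family of irregular patterns of length $j$ with disjoint supports. Let $H(U)$ be the union of all their supports, and let $t=\sum_{j\le r}jt_j$. Part (b) is the case $j=1$. ∎

Fix this relation. A *core* is an $r$-tuple $C$ of distinct, pairwise tied worlds with $|{\uparrow}C|\ge4^{-r}N$. A *test* is a pair $(C,D)$, where $C$ is a core and $D$ is a $k$-tuple from ${\uparrow}C$. We also treat tuples as sets.

A *random test* is obtained by choosing a core uniformly, and then the entries of $D$ uniformly and independently from ${\uparrow}C$. A total preorder *fails* the test if $\min(C\cup D,\le)\ne C$.

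**Lemma 10 (common failure).** There are at least $\eta N^r$ cores. For every family of at most $(1-\varepsilon)N$ total preorders on $X$, the probability that all of them fail a random test is at least $\eta$.

*Proof.* Call a level $L$ of a preorder *large* if $|L|\ge s$. Let $\widehat L$ be the union of $L$ and all lower levels. A *center* of a large level $L$ is a world $x\in X$ with $|\widehat L\cap{\uparrow}x|<s/4$. Every center of a large level is also a center of the lowest large level. By Lemma 9(b), each preorder therefore has at most $t_1$ centers in total.

*Step 1: marking at most one world per preorder.* Process the preorders in turn. If $\le$ has a center that is still unmarked, let $L_\le$ be its highest large level with an unmarked center, and mark one such center $x_\le$.

Let $Z$ be the set of worlds that are never marked. Then $|Z|\ge\varepsilon N$. If a large level $L$ of $\le$ has a center in $Z$, then $x_\le$ is defined and $L\subseteq\widehat{L_\le}$.

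The marked worlds are distinct, so at most $t$ preorders have $x_\le\in H(Z)$. Obtain $Z'$ from $Z$ by deleting $H(Z)$ and all centers of these preorders. This deletes $N^{o(1)}$ worlds.

*Step 2: counting cores in $Z'$.* Put $M=\prod_{j=0}^{r-1}\bigl(3^{-j}|Z|\bigr)$. Choose distinct, pairwise tied worlds from $Z'$ one at a time. By regularity for $Z$, there are at least $0.98\cdot3^{-j}|Z|$ options after $j$ choices. Each resulting $r$-tuple $C$ has
$$|{\uparrow}C|\ge0.99\cdot3^{-r}\varepsilon N\ge4^{-r}N,$$
and so is a core. The number of cores in $Z'$ is thus at least
$$0.98^rM\ge(0.98\varepsilon)^r\,3^{-r^2/2}N^r\ge4\eta N^r.\tag{2}$$
In particular, the first assertion holds.

*Step 3: discarding bad cores.* Call a core $C$ in $Z'$ *bad for* $\le$ if it lies within one level $L$ of $\le$ and one of the following holds:

1. $L$ is not large.
2. $L$ is large and $C$ contains a center of $L$.
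3. $L$ is large, $C$ contains no center of $L$, and $|\widehat L\cap{\uparrow}C|<4^{-r}s$.

We count each kind for a fixed preorder.

*Kind 1.* There are at most $Ns^{r-1}\le N^{r-2}$ such cores.

*Kind 2.* If such a core exists, then by Step 1 the world $x_\le$ is defined and lies outside $Z\cup H(Z)$, and every such core lies in $\widehat{L_\le}$. There are at most $rt_1$ choices for a center and its position in $C$.

Suppose $j$ entries are fixed, where $1\le j<r$. By regularity, at most $1.01\cdot3^{-j}|Z|$ further worlds of $Z$ are tied with all of them. Adding $x_\le$ to the pattern shows that at least $0.99\cdot3^{-j-1}|Z|$ of these worlds lie in ${\uparrow}x_\le$. Fewer than $s/4$ of the latter lie in $\widehat{L_\le}$. So the next entry has at most
$$0.68\cdot3^{-j}|Z|+s/4\le0.7\cdot3^{-j}|Z|$$
possible values. This gives at most $rt_1\,0.7^{r-1}M/|Z|$ cores.

*Kind 3.* Fix one of the at most $N^{0.01}$ large levels $L$. The pattern of lying strictly above all of $C$ is irregular for $\widehat L$, so some entry $x$ of $C$ belongs to $H(\widehat L)$. As $x$ is not a center of $L$, the set $U=\widehat L\cap{\uparrow}x$ has size at least $s/4\ge\sqrt N$.

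The pattern of lying strictly above the other $r-1$ entries has fewer than $4^{-r}s\le4^{-(r-1)}|U|$ realizations in $U$. It is therefore irregular for $U$, and a second entry belongs to $H(U)$. This gives at most $r^2t^2N^{r-2}$ cores per level.

Summing over at most $N$ preorders, the number of cores that are bad for some preorder is at most
$$N^{r-0.99+o(1)}+\varepsilon^{-1}rt_1\,0.7^{r-1}M.$$
By (2) and $t_1=O(r^6)$, this is $o(0.98^rM)$. Hence at least $2\eta N^r$ cores in $Z'$ are bad for no preorder. A uniformly chosen core is one of them with probability at least $2\eta$.

*Step 4: choosing $D$.* Fix such a core $C$ and a preorder from the family. If $C$ is not within one level, the preorder fails the test. If $C$ lies in a level $L$, then $|\widehat L\cap{\uparrow}C|\ge4^{-r}s$, and the preorder fails unless $D$ avoids $\widehat L$. The probability that $D$ avoids $\widehat L$ is at most
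$$(1-4^{-r}s/N)^k\le\exp(-N^{0.01-o(1)})<\frac1{2N}.$$
So, given $C$, all preorders fail with probability at least $1/2$. ∎

### 6.2 From Tests to a Logic

**Proposition 11.** For all sufficiently large $N$, some logic with $N+1$ worlds has an AGM operator with $\pi(\circ)>(1-\varepsilon)N$.

*Proof.* There are at most $N^N$ total preorders on $X$, and so at most $N^{N^2}$ sequences of $\lfloor(1-\varepsilon)N\rfloor$ of them. A test *defeats* a sequence if all its members fail the test. We choose at most
$$J=\lceil2\eta^{-1}N^2\ln N\rceil+1=N^{2+o(1)}$$
tests that together defeat every sequence, such that any two tests share at most two worlds.

Suppose fewer than $J$ tests have been chosen. Consider three positions of a random test, of which $a$ lie in the core. They take three prescribed values with probability at most
$$\frac{N^{r-a}}{\eta N^r}\Bigl(\frac{4^r}{N}\Bigr)^{3-a}=N^{-3+o(1)}.$$
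A random test thus shares three worlds with some earlier test with probability at most
$$J(r+k)^6N^{-3+o(1)}=N^{-0.88+o(1)}<\eta/2.$$

By Lemma 10, for each sequence not yet defeated, a random test both defeats it and respects the overlap condition with probability at least $\eta/2$. By averaging, some test respecting the condition defeats at least a fraction $\eta/2$ of these sequences. Choose this test. Since $N^{N^2}(1-\eta/2)^J<1$, the process ends within $J$ steps.

Let $(C_i,D_i)$ be the chosen tests, and let $\Omega=X\cup\{\omega_0\}$. Declare the following sets expressible: $\Omega$, $\{\omega_0\}$, all $C_i\cup D_i$, all $C_i$, and all subsets of $X$ with at most two elements. By the overlap condition, this family is closed under intersection.

Extend $\preceq$ by placing $\omega_0$ strictly below $X$. Both $C_i\cup D_i$ and $C_i$ have minimum $C_i$, which lies strictly below $D_i$. The hypothesis of Lemma 1(c) is immediate for the remaining sets. We obtain an AGM operator. For $K=\{\omega_0\}$, any $\lfloor(1-\varepsilon)N\rfloor$ total preorders are simultaneously incorrect on some $C_i\cup D_i$. ∎

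As $\varepsilon$ was arbitrary, Propositions 8 and 11 prove Theorem 7.

**Corollary 12.** Some logic with countably many sentences and worlds has an AGM operator that no finite family of faithful preorder assignments covers.

*Proof.* Take the examples of Proposition 11 for all large $N$, with disjoint sets $X$ and a common $\omega_0$. Keep their expressible subsets of $X$ with their selections. Add $\{\omega_0\}$ and the set of all worlds, both selecting $\{\omega_0\}$. This is a selection, and Lemma 1(b) does not use finiteness. A finite cover would contradict Proposition 11 for large $N$. ∎

## 7 Horn Logics

The preceding examples use specially designed logics, and they rely on ties. We now give a lower bound that uses Horn clauses and revisions with a single resulting model.

Identify an interpretation of a finite set $P$ of atoms with the set of atoms it makes true. A family of interpretations is definable by Horn clauses exactly if it is closed under binary intersection [12].

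By a *Horn logic* we mean a logic whose sentences are all Horn clauses over $P$ and whose worlds are the models of a consistent Horn background theory. Its expressible sets are the intersection-closed subsets of $\Omega$. *Plain* Horn logic has the empty background theory.

**Theorem 13.**

(a) Every AGM operator in a Horn logic with $n$ worlds has $\pi(\circ)\le\kappa(\circ)\le n$.

(b) For all large $n$, there are a Horn logic with at most $n$ worlds, an AGM operator, a base, and a set of at least $n\,2^{-O(\sqrt{\log n})}$ inputs with the following properties. Each of these revisions has exactly one model, and every total preorder is correct on at most $2^{O(\sqrt{\log n}\,\log\log n)}$ of them. In particular, $\pi(\circ)\ge n^{1-o(1)}$.

(c) Plain Horn logic over $m$ atoms has an AGM operator with $\pi(\circ)\ge(3/2)^{\lfloor m/6\rfloor}$.

Both lower bounds come from one construction. Let $T_1,\dots,T_k$ be tournaments on vertex sets $V_1,\dots,V_k$, where $k\ge1$. Let $a(T)$ be the largest size of an acyclic vertex set in $T$. The sequences in $V_1\times\dots\times V_i$, for $0\le i\le k$, form a tree whose leaves have length $k$.

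Give each inner node $s$ of length $i-1$ a block of atoms $P_s=\{p_{s,v},q_{s,v}\mid v\in V_i\}$. Blocks at different depths are disjoint. For blocks at the same depth, we consider two variants. *Private* blocks are pairwise disjoint. With *shared* blocks, $p_{s,v}$ and $q_{s,v}$ depend only on $v$ and the length of $s$. Put
$$\sigma_{s,v}=\{p_{s,v},q_{s,v}\}\cup\{p_{s,u}\mid u\to v\text{ in }T_i\}.$$
For a leaf $\lambda=(v_1,\dots,v_k)$ with prefixes $s_i=(v_1,\dots,v_{i-1})$, define a world and a base:
$$\omega_\lambda=\bigcup_{i=1}^k\sigma_{s_i,v_i},\qquad
\Gamma_\lambda=\Bigl\{\,\bigwedge_{j<i}q_{s_j,v_j}\to p_{s_i,v_i}\ \Big|\ 1\le i\le k\Bigr\}.$$

**Lemma 14 (nesting).** In either variant, consider a Horn logic whose worlds include $\emptyset$ and all $\omega_\lambda$. It has an AGM operator and a base $\mathcal K$ with $[\![\mathcal K\circ\Gamma_\lambda]\!]=\{\omega_\lambda\}$ for every leaf $\lambda$. Every total preorder is correct on at most $\prod_ia(T_i)$ of these inputs.

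*Proof.* Given a nonempty expressible $E$, start at the root with current set $F=E$. At an inner node $s$, call $v$ *enabled* if every world of $F$ contains $p_{s,v}$ and some $\omega\in F$ has $\omega\cap P_s=\sigma_{s,v}$. Two distinct enabled vertices $u,v$ would satisfy both $u\to v$ and $v\to u$, so at most one is enabled.

If $v$ is enabled, retain only the worlds with $\omega\cap P_s=\sigma_{s,v}$ and move to the child $sv$. If none is enabled, or a leaf is reached, stop and let $c(E)=\{\bigcap F\}$. The current set always remains nonempty and intersection-closed, so it contains its least element $\bigcap F$.

To verify (S), let $E'\subseteq E$ be expressible and contain the selected world $\omega$. We show by induction that the run on $E'$ visits the same nodes, with current sets $F\cap E'$. If $v$ is enabled for $F$, then $\omega$ witnesses that it is enabled for $F\cap E'$. At the final node, $F$ and $F\cap E'$ have the same least element $\omega$, so the same atoms hold throughout both sets. A vertex enabled for $F\cap E'$ would therefore be enabled for $F$. Thus both runs stop there and select $\omega$.

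Now run the procedure on $[\![\Gamma_\lambda]\!]$. Inductively, at $s_i$ the current set contains $\omega_\lambda$, and all its worlds contain the atoms $q_{s_j,v_j}$ for $j<i$. They therefore contain $p_{s_i,v_i}$, so $v_i$ is enabled. At the leaf, the least remaining world is $\omega_\lambda$. Apply Lemma 1(b), and let $\mathcal K$ have $\emptyset$ as its only model. This base is inconsistent with every $\Gamma_\lambda$.

Finally, let $\le$ be correct on the inputs of a set $S$ of leaves. Suppose $\lambda,\mu\in S$ first differ at position $i$, with $\lambda_i\to\mu_i$. Then $\omega_\mu$ satisfies the heads of the first $i$ clauses of $\Gamma_\lambda$ and falsifies the bodies of the others. It is thus a model of $\Gamma_\lambda$ other than $\omega_\lambda$, which gives $\omega_\lambda<\omega_\mu$.

Consequently, at every node, the children that lead to a leaf in $S$ form an acyclic set. It follows that $|S|\le\prod_ia(T_i)$. ∎

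The intersections of the worlds $\omega_\lambda$ must also be worlds, and we need to keep their number small. For a nonempty vertex set $U$ of a tournament $T$, let
$$A(U)=\{u\mid\text{for all }v\in U,\ u=v\text{ or }u\to v\}.$$
Let $b(T)$ be the number of distinct sets $A(U)$.

**Lemma 15 (tournaments).** For every $\ell\ge1$, some tournament $T$ on $2^\ell$ vertices has $a(T)<6\ell$ and $b(T)\le2^{3\ell^2+2}$.

*Proof.* In a random tournament, the probability that there are two disjoint sets of size $3\ell$ with all arcs going from the first to the second is at most $2^{6\ell^2-9\ell^2}<1$. Take a tournament without such sets. Then $a(T)<6\ell$.

We have $|A(U)\cap U|\le1$, and all arcs between $A(U)\setminus U$ and $U$ point to $U$. So $|U|<3\ell$ or $|A(U)|\le3\ell$. There are at most $2^{3\ell^2}$ nonempty sets of size at most $3\ell$, whence $b(T)\le2\cdot2^{3\ell^2}+1$. ∎

*Proof of Theorem 13.* (a) For $y\notin K$, let $W$ be the union of all expressible $E$ disjoint from $K$ with $y\in c(E)$. Then $y\in W$, and every $x\in W$ satisfies $y\preceq x$ and $x\cap y\in W$. Put $L=\{x\in W\mid x\preceq y\}$.

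Take the preorder whose levels are $K$, then each world outside $K\cup W$ by itself, then $L$, then $W\setminus L$. By Lemma 2, it is correct on every $E$ disjoint from $K$ with $y\in c(E)$.

For min-expressibility, it suffices to show that $E\cap L$ is expressible for every expressible $E\subseteq W$. The set
$$F=E\cup\{y\}\cup\{x\cap y\mid x\in E\}$$
is intersection-closed and contained in $W$. Since $y\preceq x$ for all $x\in F$, Lemma 2 gives $y\in c(F)$, and then $c(F)=F\cap L$. Hence $E\cap L=E\cap c(F)$ is expressible. Observation 2 now applies.

(b) Use private blocks. Take the tournaments of Lemma 15 with parameters $\ell=g,g-1,\dots,1$, each repeated twelve times, in this order. The number of leaves is $\Lambda=2^{6g(g+1)}$. Let $\Omega$ consist of $\emptyset$ and all intersections of nonempty sets of worlds $\omega_\lambda$.

Consider a set of at least two leaves, with longest common prefix $s$, and let $U$ be the set of their next entries. Their worlds agree on the blocks of the proper prefixes of $s$. On $P_s$, their intersection is $\{p_{s,u}\mid u\in A(U)\}$. On all other blocks it is empty. So the intersection is determined by $s$ and $A(U)$.

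If $T_i$ has parameter $\ell$, there are at most $\Lambda\,2^{-6\ell(\ell-1)}$ nodes of length $i-1$. Therefore
$$|\Omega|\le1+\Lambda+12\Lambda\sum_{\ell\ge1}2^{3\ell^2+2-6\ell(\ell-1)}\le2^9\Lambda,$$
as the sum is less than $37$.

Choose the largest $g$ with $2^9\Lambda\le n$. Then $g=O(\sqrt{\log n})$ and $\Lambda>n\,2^{-12(g+1)-9}$. By Lemma 14, every total preorder is correct on at most $(6g)^{12g}$ of the $\Lambda$ inputs.

(c) The claim is trivial for $m<6$. Otherwise use shared blocks and $k=\lfloor m/6\rfloor$ directed triangles. This takes $6k\le m$ atoms. There are $3^k$ leaves, and by Lemma 14 every total preorder is correct on at most $2^k$ of their inputs. ∎

## 8 Related Work

The closest work is that of Falakh, Rudolph, and Sauerwald. Their report [7] is superseded by [8], which corrects and extends it. The setting, the canonical relation, and min-expressibility are taken from these papers. Min-expressibility corresponds to the regularity condition of Delgrande, Peppas, and Woltran [5]. The critical-loop theorem of [8] identifies the logics in which both covering numbers are always $1$. Our proofs do not use it.

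The counterexamples in [4, 5, 7, 8] establish that the covering numbers can exceed $1$. We know of no earlier unbounded lower bound for AGM operators. In [4, 5], transitivity is restored by an additional acyclicity scheme. Yaggie and Turán [15] show that, for Horn logic, this scheme cannot be replaced by finitely many postulates of the kind they formalize. Their result concerns the definability of the class of KM operators, whereas ours measures how far an AGM operator can lie outside it.

In choice theory, (S) is Arrow's axiom [3]. By the argument of Sen [14], it guarantees a single total preorder when all sets of at most three alternatives are available. Kalai, Rubinstein, and Spiegler [10] show that $n-1$ linear orders suffice for any single-valued choice function on all nonempty subsets of $n$ alternatives, and that this bound is tight. Their lower bound relies on violations of (S), so it does not apply to AGM operators. Theorem 7 reaches the same asymptotic value with set-valued choices that satisfy (S) on an intersection-closed domain. Apesteguia and Ballester [2] study the computational complexity of finding minimal rationalizations, including on restricted domains. Neither paper has an expressibility requirement, which is the source of the exponential bound in Theorem 3.

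The use of random tournaments to avoid large acyclic sets goes back to Erdős and Moser [6], and iterated substitution is a standard construction in Ramsey theory. In Section 7, substitution also ensures that closing under intersection increases the number of worlds by only a constant factor.

## 9 Conclusion

The non-transitive relations in the general representation theorem for AGM base revision cannot be traded for a few total preorders. With $n$ worlds, the worst case requires $\Theta(3^{n/3})$ KM operators, or $(1-o(1))n$ unrestricted preorders. In Horn logics with background theories, both worst cases are $n^{1-o(1)}$.

Two gaps remain for Horn logic. With background theories, we do not know whether a linear number of preorders can be necessary. For plain Horn logic over $m$ atoms, we have shown that the worst case is exponential in $m$, but have not determined the base of the exponential.
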